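# Optimality of OFDM for Band-Limited Gaussian Networks with Relays, Feedback and Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian networks with finite inter-symbol interference (ISI) and nonsingular, finite-memory colored noise are studied in discrete and continuous time. The topology and message demands are arbitrary. Nodes may relay, use feedback and share randomness, and every transmitter asymptotically obeys a power constraint and a spectral mask. The capacity region is shown to equal the limiting capacity region of the circular (OFDM) model whenever each transmitter that also listens has a mask with divergent Paley–Wiener integral. A guard band of any width suffices. The condition on the mask is sharp: for every other mask, the circular model loses an arbitrarily large factor on some three-node relay channel with correlated noises. The equivalence yields the single-letter capacity of the physically degraded relay channel with ISI when the relay has a guard band. It also yields a sampling theorem that reduces flat, band-limited networks with white noise to the classical memoryless model. That reduction needs a condition on the link delays, which the three-node relay channel always meets.

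## I. Introduction

The usual way to analyze ISI and colored Gaussian noise is to replace linear convolution by circular convolution. The Fourier transform then gives parallel memoryless subcarriers, as in OFDM. This step was justified for a single user by Hirt and Massey [2], for multiple access by Cheng and Verdú [3], and for broadcast by Goldsmith and Effros [4]. Choudhuri and Mitra [1] applied it to the relay channel [5]. They derived frequency-domain capacity bounds and suggested that OFDM remains optimal when a relay is present. A related step underlies the memoryless Gaussian network model itself, which stands for a band-limited waveform network sampled at the Nyquist rate.

Both steps are in doubt once a node listens while it transmits. In the circular model such a node reacts only to earlier blocks, whereas a physical node can react within a block. The difference matters. Feedback can increase capacity in colored noise [6], [7], and a relay whose path is faster than the direct path can beat the classical cut-set bound [8]. Since a delay is a form of ISI, the equivalence and the upper bound in [1] can fail under a power constraint alone (Section V-B). The sampling argument has a similar defect, because ideal low-pass filtering destroys causality [9].

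This paper determines which spectral constraints make the circular model exact. For finite-memory networks with nonsingular noise and shared randomness, it is exact if the mask $M$ of every transmitter that also listens satisfies
$$\int\frac{\log\min\{M(\omega),1\}}{1+\omega^2}\,d\omega=-\infty .$$
For any other mask, the loss can be an arbitrarily large factor on a relay channel with correlated noises. Thus band-limited networks, which motivated [1], do reduce to OFDM. Coding across subcarriers is allowed throughout, and we do not claim that subcarriers can be coded separately.

Earlier work gives multi-letter expressions for degraded relay channels with memory [10], and cut-set bounds for networks with zero-delay nodes or in-block memory [11]–[13]. Effros [14] showed that additional node delays do not affect memoryless networks. Liu and Han [9] proved causality-preserving sampling theorems for infinite-bandwidth channels. To our knowledge, no earlier result covers general band-limited networks with relays or feedback.

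Our converse emulates an arbitrary code on the circular network. Each node transmits a prediction of its next block, and the nodes then correct the received signals interactively at negligible rate. Running many copies of a code and simulating channels across them is the network-equivalence method of Koetter, Effros and Médard [15]. The simulation is a form of the reverse Shannon theorem [16], [17]. Prediction theory [19] and overlapping sine windows [20] are classical.

Section II defines the models. Section III proves the equivalence and a finite-block version that tolerates out-of-band leakage. Section IV proves that the condition is sharp. Section V gives examples, and Section VI concludes.

## II. Channel Models and Capacity Relationships

Time runs over $\mathbb T=\mathbb Z$ or $\mathbb T=\mathbb R$. The frequency set $\Omega$ is, respectively, the circle $[-\pi,\pi)$ or $\mathbb R$, and $d\nu=d\omega/2\pi$. In discrete time, time intervals consist of integers and time integrals are sums. Signals are real, rates are in nats per unit time, and $\|\cdot\|$ is the $L^2$ norm.

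A *filter* is a finite signed measure $h$ on $\mathbb T\cap[0,m]$, where the integer $m\ge1$ is the memory. Its transform is $H(\omega)=\int e^{-\mathrm i\omega t}h(dt)$ and its total variation is $\|h\|_1$. For matrices of filters, total variation is taken in the operator norm. In continuous time, multipath with arbitrary real delays is covered.

A *linear Gaussian network* (LGN) has finitely many nodes, inputs and outputs. Each of the $J$ inputs is controlled by one node, and each output is observed by one or more nodes. The outputs are
$$y_i=\sum_j h_{ij}*x_j+v_i,\qquad v=g*\xi. \tag{1}$$
Here $\xi$ is a vector of independent unit white Gaussian noises and $g$ is a matrix of filters. We assume that
$$\mathbf N(\omega)=G(\omega)G(\omega)^*\succeq\lambda \mathbf I\quad\text{for some }\lambda>0.$$
The transposed, time-reversed filter is written $g^\dagger$. In continuous time, noisy signals are identified with their running integrals. Multiple antennas, self-interference and noiseless feedback are included.

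There are finitely many independent uniform messages, each known to some nodes and demanded by others. In every model of this paper, the nodes may share randomness. A code of duration $T$ has inputs supported on $[0,T)$ and a latency $\tau>0$. For each $t$, an input on $[0,t+\tau)$ is a function of its node's messages, the shared randomness, and that node's outputs on $[0,t)$. In discrete time $\tau=1$. In continuous time each code may choose its own, arbitrarily small, $\tau$.

Input $j$ has a power limit $0<P_j<\infty$ and a *mask* $M_j:\Omega\to[0,\infty]$. A mask is even and not almost everywhere zero. It is infinite on a compact set $E_j$, possibly empty, and integrable off $E_j$. The spectrum of a code is
$$S_j^T(\omega)=\frac1T\,\mathbb E\Big|\int x_j(t)e^{-\mathrm i\omega t}dt\Big|^2 .$$
A sequence of codes with $T\to\infty$ is *admissible* if
$$\limsup\int S_j^T\,d\nu\le P_j,\qquad \limsup\int\varphi S_j^T\,d\nu\le\int\varphi M_j\,d\nu \tag{2}$$
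for every $j$ and every bounded, uniformly continuous $\varphi\ge0$, with $0\cdot\infty=0$. A constraint of this kind is needed because a time-limited signal cannot be exactly band-limited (cf. [18]). The capacity region $\mathcal C$ consists of the rate vectors achieved by admissible sequences with vanishing error probability. The power-constrained model of [1] has $\mathbb T=\mathbb Z$ and $M_j\equiv\infty$.

The *$n$-block circular Gaussian network* ($n$-CGN) has signals on $\mathbb T/n\mathbb Z$. One use lasts $n$ time units and obeys (1) with circular convolution $\circledast$ and fresh white noise. Inputs may depend only on the outputs of earlier uses. Put
$$\omega_k=2\pi k/n,\qquad X(k)=n^{-1/2}\int_0^n x(t)e^{-\mathrm i\omega_kt}dt .$$
Then $Y(k)=H(\omega_k)X(k)+V(k)$. The vectors $V(k)$ have covariance $\mathbf N(\omega_k)$ and are independent apart from conjugate symmetry. Define the convex set
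$$\mathcal S_j=\Big\{S\text{ even}:\ 0\le S\le M_j,\ \int S\,d\nu\le P_j\Big\},$$
and let $\langle S\rangle_k$ be the mean of $S$ over the cell $|\omega-\omega_k|\le\pi/n$. Let $p_{jk}$ be $\mathbb E|X_j(k)|^2$ averaged over the uses. A circular code must satisfy, for each $j$,
$$p_{jk}\le\langle S\rangle_k\ \text{ for all }k,\qquad\text{for some }S\in\mathcal S_j. \tag{3}$$
The closure of the achievable rate vectors is $\mathcal C_n$. We write $\liminf\mathcal C_n$ for the set of limits of sequences $R_n\in\mathcal C_n$, and $\limsup\mathcal C_n$ for the set of subsequential limits.

**Definition 1.** An input is *reactive* if its node observes an output. A mask $M$ is *predictable* if
$$\int_\Omega\frac{\log\min\{M(\omega),1\}}{1+\omega^2}\,d\omega=-\infty .$$

Every mask that vanishes on a set of positive measure is predictable.

## III. Limiting Capacity Region of the $n$-CGN

**Theorem 1.** *For every LGN, $\limsup\mathcal C_n\subseteq\mathcal C$. If every reactive input has a predictable mask, then*
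$$\mathcal C=\liminf\mathcal C_n=\limsup\mathcal C_n .$$

Throughout this section $n$ is large and $r=\lfloor\sqrt n\rfloor$.

### A. Achievability

*Proof that $\limsup\mathcal C_n\subseteq\mathcal C$.* We use a windowed cyclic prefix. Let
$$\ell=m+n+r,\qquad \beta=1+\frac{2m\|g\|_1}{r\sqrt\lambda}.$$
Replace each use of the $n$-CGN by a frame with local time $t\in[-m,n+r+1)$. For each frame, draw a shared uniform sign and a shared uniform cyclic shift, and apply them to all inputs. Send $\beta$ times the periodic extension on $[-m,n+r)$, and then stay silent for one time unit.

Each output is multiplied by
$$\rho(t)=\big(\min\{t/r,\,1,\,(n+r-t)/r\}\big)^+,$$
folded modulo $n$, and divided by $\beta$. The translates of $\rho$ by multiples of $n$ sum to one, so the signal part is exactly the circular convolution.

To bound the noise, let $a$ be an $n$-periodic vector test function, and let $\|\cdot\|_c$ be the norm over one period. The window $\rho$ is $1/r$-Lipschitz, and the squares of its translates sum to at most one. Also $\|g^\dagger\circledast a\|_c^2\ge\lambda\|a\|_c^2$. Hence
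$$\|g^\dagger*(\rho a)\|\le\|\rho\,(g^\dagger*a)\|+\frac{2m}{r}\|g\|_1\|a\|_c\le\beta\,\|g^\dagger\circledast a\|_c .$$
The processed noise therefore has covariance at most that of the circular noise. The nodes add shared Gaussian noise to make up the difference, and then undo the sign and shift.

Different frames use disjoint parts of $\xi$, and the law of the circular noise is invariant under signs and shifts. The nodes thus see exactly the $n$-CGN, and the run of the circular code is independent of the signs and shifts.

The signs decorrelate the frames and the shifts decorrelate the subcarriers. Consequently
$$S_j^T(\omega)=\frac{\beta^2\ell}{\ell+1}\sum_k\frac{p_{jk}}n\,F_\ell(\omega-\omega_k),$$
where $F_\ell$ is the Fejér kernel with $\int F_\ell\,d\nu=1$. For bounded, uniformly continuous $\varphi\ge 0$, constraint (3) gives
$$\int\varphi S_j^T\,d\nu\le\sup_{S\in\mathcal S_j}\int\varphi S\,d\nu+o(1)\qquad(n\to\infty).$$
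This implies (2). Rates are multiplied by $n/(\ell+1)\to1$, which completes the proof. ∎

### B. Converse

The converse rests on three lemmas. The first collects classical results of Szegő, Kolmogorov, Krein, Paley and Wiener [19, Ch. XII].

**Lemma 1.** *Let $\mu$ be a finite even measure on $\Omega$ whose absolutely continuous part has density $S$. Put $\mathcal L=\int(1+\omega^2)^{-1}\log S\,d\omega$.*

*(a) If $\mathcal L=-\infty$, then for every $n$ the constant $1$ is an $L^2(\mu)$ limit of finite real combinations of $e^{-\mathrm i\omega t}$ with $t\in\mathbb T$ and $t\ge n$.*

*(b) If $\mathcal L>-\infty$, then $S=|\Phi|^2$, where $\Phi$ is the transform of a real $\phi\in L^2$ supported on $t\ge0$.*

Next let $L=n-m-r$. Define $w(t)$ to be $\sin(\pi t/2r)$ on $[0,r]$, one on $[r,L]$, $\cos(\pi(t-L)/2r)$ on $[L,L+r]$, and zero elsewhere. The translates $w_b(t)=w(t-bL)$ satisfy $\sum_bw_b^2=1$. Hence $\|w\|^2=L$ and
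$$\Big\|\sum_bw_bf_b\Big\|^2\le\sum_b\|f_b\|^2 \tag{4}$$
for any functions $f_b$. With $\widehat w$ the transform of $w$, put
$$\gamma_n=\frac{\pi m}{2r},\qquad \kappa_k(\omega)=\frac{|\widehat w(\omega-\omega_k)|^2}{nL}.$$

**Lemma 2.** *(a) If $f$ is a matrix of finite signed measures on $[-m,m]$ and $x\in L^2$, then*
$$\sum_b\|f*(w_bx)-w_b(f*x)\|^2\le\gamma_n^2\|f\|_1^2\|x\|^2 .$$

*(b) For every $\omega$ and $\theta>0$, and an absolute constant $c$,*
$$\sum_k\kappa_k(\omega)=1,\qquad \sum_{k:\,|\omega-\omega_k|\ge\theta}\kappa_k(\omega)\le\frac{c}{rL\theta^2}.$$

*(c) If $\mu=S\nu+\sigma$, with $S\ge0$ integrable and $\sigma$ a finite measure, and $Z$ is open, then*
$$\limsup_{n\to\infty}\sum_{\omega_k\notin Z}\Big|\int\kappa_k\,d\mu-\frac{\langle S\rangle_k}{n}\Big|\le\sigma(Z^c).$$

The proof is in Appendix A.

An *assisted code* is a code for the $n$-CGN that also makes finitely many *side transmissions*, in a fixed order, between uses. A side transmission belongs to a link, meaning a pair $(i,j)$ with $h_{ij}\ne0$. The node controlling input $j$ feeds a variable $A$ that it knows into a channel of our choice, with fresh noise. The result $A'$ is revealed to that node and to all observers of output $i$. The *cost* of the code is the sum of $I(A;A')$ over its side transmissions.

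**Lemma 3.** *There is $c_0>0$ such that the following holds for all large $n$. Suppose an assisted code makes $B$ uses, satisfies (3), and transmits on finitely many subcarriers. Let it have message sets $\mathcal W_l$, error probability $P_e$ and cost $I<\infty$. Then $\mathcal C_n$ contains the vector with entries*
$$\frac{\big((1-P_e)\log|\mathcal W_l|-\log2\big)^+}{nB+I/c_0}.$$

The proof is in Appendix B.

*Proof that $\mathcal C\subseteq\liminf\mathcal C_n$.* Take an admissible sequence of codes achieving $R$. By (2) their spectra are tight. Along a subsequence they converge weakly to measures
$$\mu_j=S_j\nu+\sigma_j,$$
with $\sigma_j$ singular. On the open set $E_j^c$ we have $\mu_j\le M_j\nu$, so $S_j\in\mathcal S_j$.

We fix $\eta\in(0,\frac12)$, then take $n$ large, and finally take $T$ large. The letter $c$ denotes constants that depend only on the network and its constraints.

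**Step 1: prediction.** Choose a symmetric finite union $Z$ of bounded open intervals such that $\nu(Z)\le\eta^2$ and $\sigma_j(Z^c)\le\eta^2$ for all $j$. Restrict $S_j$ to a bounded symmetric interval to obtain $S_j'\in\mathcal S_j$ with $\int(S_j-S_j')\,d\nu\le\eta^2$.

For a reactive input, $\log S_j\le\log\min\{M_j,1\}+S_j$, so Lemma 1(a) applies. It gives a finite combination $q_j$ of delays, each at least $n$, whose transform satisfies
$$\|1-Q_j\|_{L^2(\mu_j)}\le\eta^2 .$$
For other inputs, let $q_j$ be the identity. Put $\bar x_j=q_j*x_j$. By weak convergence, for large $T$,
$$\mathbb E\|x_j-\bar x_j\|^2=T\int|1-Q_j|^2S_j^T\,d\nu\le\eta^2T. \tag{5}$$

Delay the whole code by $L+U$, where $U$ is shared and uniform on $[0,L)$. Its error probability is unchanged. Let $D$ be the largest delay in the $q_j$, and let $B=\lceil(T+D)/L\rceil+2$. Then $w_b\bar x_j=0$ unless $0\le b<B$. For large $n$ and $T$ we also have $T\le LB\le nB\le2T$.

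**Step 2: subcarrier powers.** Regard $w_b\bar x_j$ as a circular block on $[bL,bL+n)$. Let $\bar p_{jk}$ be its expected power on subcarrier $k$, averaged over $b$. Summing over $b$ and averaging over $U$ integrates over all window positions. Parseval's identity then gives
$$\frac{\bar p_{jk}}n=\frac T{nB}\int\kappa_k|Q_j|^2S_j^T\,d\nu. \tag{6}$$
As $T\to\infty$, each integral tends to $\int\kappa_k|Q_j|^2d\mu_j$. Their sum also converges to the sum of the limits, because $\sum_k\kappa_k=1$. By Scheffé's lemma, the convergence holds in $\ell^1$. Moreover, $\int\big||Q_j|^2-1\big|\,d\mu_j\le c\eta^2$. Lemma 2(c) now yields
$$\frac1n\sum_{\omega_k\notin Z}\big(\bar p_{jk}-\langle S_j'\rangle_k\big)^+\le c\eta^2. \tag{7}$$

Define a block $x'_{jb}$ from $w_b\bar x_j$ as follows. Set the subcarriers in $Z$ to zero. On any other subcarrier with $\bar p_{jk}>\langle S'_j\rangle_k$, multiply by $(\langle S'_j\rangle_k/\bar p_{jk})^{1/2}$. These blocks satisfy (3) and occupy finitely many subcarriers.

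Let $\Pi$ be the projection onto the subcarriers in $Z$. Its range has real dimension $d\le c\eta^2n$. For each link put
$$s_{ijb}=\Pi(w_b\bar x_j)+\zeta_{ijb},$$
where the $\zeta_{ijb}$ are independent standard Gaussian vectors in that range. Using (7) and $(\sqrt a-\sqrt b)^2\le a-b$ for $a\ge b\ge0$, we get
$$\sum_{b=0}^{B-1}\mathbb E\|x'_{jb}+s_{ijb}-w_b\bar x_j\|^2\le Bd+c\eta^2nB\le c\eta^2T. \tag{8}$$

**Step 3: the noise.** Place the circular noise $v_b^c$ of use $b$ on $[bL,bL+n)$, and let $v'=\sum_{b=0}^{B-1}w_bv_b^c$. The window is supported on $[0,n-m]$, so filtering a windowed signal by $h_{ij}$ or $g^\dagger$ causes no aliasing. For a vector test function $a$, Lemma 2(a) gives
$$\operatorname{Var}\langle a,v'\rangle\le\sum_b\|g^\dagger*(w_ba)\|^2\le\Big(1+\frac{\gamma_n\|g\|_1}{\sqrt\lambda}\Big)^2\operatorname{Var}\langle a,v\rangle .$$
Here we used $\operatorname{Var}\langle a,v\rangle=\|g^\dagger*a\|^2\ge\lambda\|a\|^2$. Once $\gamma_n/\eta$ is small enough,
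$$\operatorname{Cov}(v)-(1-\eta)^2\operatorname{Cov}(v')\succeq\eta\operatorname{Cov}(v)\succeq\eta\lambda\mathbf I .$$

Give each link an independent white noise $z_{ij}$ of intensity $\eta\lambda/J$. By the last inequality, there is an independent Gaussian process $u$ such that
$$\tilde v_i=(1-\eta)v_i'+u_i+\sum_jz_{ij} \tag{9}$$
defines a vector process with exactly the law of $v$ on $[0,BL)$. Here and below, sums over $j$ run over the links into $i$. In continuous time $u$ has a bounded covariance operator, so its running integral has continuous paths. We include $u$ in the shared randomness.

**Step 4: emulation.** We construct an assisted code that builds virtual outputs $\tilde y_i$ and feeds them to the original encoders and decoders. It works in stages $b=0,\dots,B-1$.

At the start of stage $b$, the virtual outputs are known on $[0,bL)$. A reactive input uses only delays of at least $n$, so its node knows $\bar x_j$ on all of $[bL,bL+n)$. Every other input is known to its node in advance. The nodes send $x'_{jb}$ in one use of the $n$-CGN, and deliver $s_{ijb}$ by side transmissions.

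Let $y^c_{ib}$ be the circular output, and define
$$y_i'=\sum_bw_b\Big(y^c_{ib}+\sum_jh_{ij}\circledast s_{ijb}\Big),\qquad f_{ij}=\sum_bw_b\big(h_{ij}\circledast(x'_{jb}+s_{ijb})\big).$$
Then $y_i'=\sum_jf_{ij}+v_i'$. Only windows $b-1$ and $b$ are nonzero on $[bL,(b+1)L)$. On that interval, therefore, the observers of output $i$ now know $y'_i$, and the node of input $j$ knows $f_{ij}$.

Divide the interval into slots of length at most $\tau$, and treat them in order. In each slot, the original encoder computes $x_j$ from the earlier virtual outputs. Its node forms
$$e_{ij}=h_{ij}*x_j-(1-\eta)f_{ij}$$
on the slot, and delivers $e_{ij}+z_{ij}$ by a side transmission. The observers of output $i$ set
$$\tilde y_i=(1-\eta)y_i'+u_i+\sum_j(e_{ij}+z_{ij})=\sum_jh_{ij}*x_j+\tilde v_i. \tag{10}$$

The noise $\tilde v$ has the law of $v$ and is independent of the messages and of the delayed code's own randomness. So (10) is exactly the recursion (1), and the original code runs with its original joint law. In particular, its error probability and the estimates (5)–(8) remain valid.

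**Step 5: cost.** Write
$$e_{ij}=\eta\,h_{ij}*x_j+(1-\eta)\,h_{ij}*(x_j-\bar x_j)+(1-\eta)(h_{ij}*\bar x_j-f_{ij}).$$
Since $h_{ij}*\bar x_j=\sum_bw_b^2(h_{ij}*\bar x_j)$, inequality (4) and Lemma 2(a) give
$$\|h_{ij}*\bar x_j-f_{ij}\|\le\|h_{ij}\|_1\Big[\gamma_n\|\bar x_j\|+\Big(\sum_b\|x'_{jb}+s_{ijb}-w_b\bar x_j\|^2\Big)^{1/2}\Big].$$
With $\gamma_n\le\eta$, it follows from (5) and (8) that $\mathbb E\|e_{ij}\|^2\le c\eta^2T$.

On each slot, $I(e_{ij};e_{ij}+z_{ij})$ is at most the mean relative entropy of the conditional output law from pure noise. That quantity is the expected input energy divided by twice the noise intensity. The corrections on one link therefore cost at most
$$\frac{\mathbb E\|e_{ij}\|^2}{2\eta\lambda/J}\le c\eta T .$$
Using $\log(1+x)\le\sqrt x$ and Cauchy–Schwarz, the transmissions $s_{ijb}$ cost at most
$$\sum_b\frac d2\log\Big(1+\frac{\mathbb E\|w_b\bar x_j\|^2}{d}\Big)\le\frac12\sqrt{Bd\;\mathbb E\|\bar x_j\|^2}\le c\eta T,$$
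and they cost nothing if $d=0$.

Apply Lemma 3 and let $T\to\infty$. For all sufficiently large $n$,
$$\frac{R}{n/L+c\eta}\in\mathcal C_n. \tag{11}$$
Since $n/L\to1$ and $\eta$ is arbitrary, $R\in\liminf\mathcal C_n$. ∎

The proof needs no continuity or linearity of the encoders, because they are shown signals with exactly the right law.

### C. Finite Block Length and Nonzero Leakage

Call $M_j$ a *band mask* if $E_j$ is a finite union of compact intervals of positive length and $M_j=0$ off $E_j$. For band masks, define $\mathcal C(\epsilon)$ by replacing the second condition in (2) with
$$\limsup\int\varphi S_j^T\,d\nu\le\epsilon$$
for all uniformly continuous $\varphi:\Omega\to[0,1]$ that vanish on $E_j$. This permits out-of-band power $\epsilon$, and $\mathcal C(0)=\mathcal C$.

**Theorem 2.** *Suppose all masks are band masks, with $E_j\ne\Omega$ for every reactive input. There is a constant $c_1$, depending on the network and its constraints, such that for all large $n$ and all $\epsilon\le e^{-c_1n}$,*
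$$\mathcal C(\epsilon)\subseteq(1+c_1n^{-1/4})\,\mathcal C_n .$$

*Proof.* We redo Steps 1 and 2 with $\eta=n^{-1/4}$. For bounded, uniformly continuous $\chi\ge0$, the constraints imply
$$\limsup_T\int\chi S_j^T\,d\nu\le P_j\sup_{E_j}\chi+\epsilon\sup_\Omega\chi. \tag{12}$$

Consider a reactive input. Choose an integer $a\ge1$ such that $z=e^{-\mathrm i\omega/a}$ maps $E_j$ onto a proper subset of the unit circle. In discrete time take $a=1$. By Runge's theorem and symmetry, there is a real polynomial $\varpi$ with $\varpi(0)=0$ and $|1-\varpi(z)|\le1/16$ on that subset. Put
$$Q_j=\sum_{l=an}^{2an}\binom{2an}{l}\varpi^l(1-\varpi)^{2an-l}.$$
This is divisible by $z^{an}$, so it uses only delays of at least $n$. The omitted binomial terms give $|1-Q_j|\le(17/64)^{an}$ on $E_j$. Both $|Q_j|$ and $|1-Q_j|$ are at most $e^{cn}$ everywhere. For $c_1$ and $T$ large, (12) makes $\int|1-Q_j|^2S_j^T\,d\nu$ exponentially small in $n$. This proves (5).

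Let $Z$ be the open $\eta^2$-neighborhood of all band edges, so that $d\le c\eta^2n$. Define $x'_{jb}$ by keeping the subcarriers in $E_j\setminus Z$ and setting the rest to zero. The retained cells lie inside $E_j$. By (6), their total power is at most $(L/n)\int|Q_j|^2S_j^T\,d\nu$. This is below $P_j$, because $1-L/n$ has order $n^{-1/2}$. Thus (3) holds.

By (6), (12) and Lemma 2(b), the power discarded outside $E_j\cup Z$ is, for large $T$, at most
$$\frac{c}{rL\eta^4}+\epsilon e^{2cn}\le c\eta^2 .$$
This gives (8). Since $\gamma_n/\eta\to0$, Steps 3–5 apply unchanged, and (11) proves the theorem. ∎

## IV. Necessity of the Spectral Condition

The three-node relay channel has one message, sent from a source that observes no output:
$$y_R=h_{SR}*x_S+v_R,\qquad y_D=h_{SD}*x_S+h_{RD}*x_R+v_D .$$
Write $C$ and $C_n$ for its linear and circular capacities.

**Theorem 3.** *Let $M$ be a mask that is not predictable, and let $P>0$ and $A>0$. There is a three-node relay channel with correlated noises, in which both transmitters have mask $M$ and power $P$, such that*
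$$C>A\limsup_{n}C_n .$$

The proof uses the frequency-domain bounds of [1], adapted to masks and correlated noises. With $\mathbf h=(H_{SR},H_{SD})^{\mathsf T}$, define
$$a_{SR}=\frac{|H_{SR}|^2}{\mathbf N_{RR}},\quad a_{SD}=\frac{|H_{SD}|^2}{\mathbf N_{DD}},\quad a_{RD}=\frac{|H_{RD}|^2}{\mathbf N_{DD}},\quad a_B=\mathbf h^*\mathbf N^{-1}\mathbf h .$$
Let $\Gamma(a)=\sup\min\{\Gamma_1,\Gamma_2\}$, where
$$\Gamma_1=\frac12\int\log(1+\alpha\,a\,S_S)\,d\nu,$$
$$\Gamma_2=\frac12\int\log\Big(1+a_{SD}S_S+a_{RD}S_R+2\sqrt{(1-\alpha)a_{SD}a_{RD}S_SS_R}\Big)d\nu .$$
The supremum is over $S_S\in\mathcal S_S$, $S_R\in\mathcal S_R$ and even functions $\alpha:\Omega\to[0,1]$.

**Lemma 4.** *For any masks, $\Gamma(a_{SR})\le\liminf C_n\le\limsup C_n\le\Gamma(a_B)$.*

The proof is in Appendix C.

*Proof of Theorem 3.* Choose $b\in(0,1]$ so that $S=b\min\{M,1\}$ has power at most $P$. By Lemma 1(b) and a unit delay, $S=|\Phi|^2$ with $\phi$ supported on $t\ge1$. Let $\phi_m$ be the restriction of $\phi$ to $t\le m$. Its transform satisfies $\Phi_m\to\Phi$ in $L^2$.

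In discrete time let $f$ be the identity filter. In continuous time let $f$ be a nonzero smooth function supported in $[0,1]$. For $s>0$, consider
$$y_R=\xi_1,\qquad y_D=\sqrt s\,f*(x_S+x_R+\phi_m*\xi_1)+\xi_2 .$$
This channel has finite memory. Its noise spectrum is bounded and has determinant one, so it is an LGN. Define
$$\psi(s)=\int\log(1+s|F|^2S)\,d\nu .$$

*Linear model.* The relay sends $-\phi*\xi_1$, using independent white noise in place of the values before time zero. This signal has latency one and spectrum $S$. After time $m+1$, the destination sees stationary Gaussian noise with spectrum $1+s|F|^2|\Phi_m-\Phi|^2$. A Gaussian codebook with spectrum $S$ achieves the Gaussian information rate [22], so
$$C\ge\frac12\int\log\Big(1+\frac{s|F|^2S}{1+s|F|^2|\Phi_m-\Phi|^2}\Big)d\nu .$$
The right side tends to $\psi(s)/2$ as $m\to\infty$.

*Circular model.* Lemma 4 gives
$$\limsup_nC_n\le\sup_{S_S,S_R}\frac12\int\log\Big(1+\frac{2s|F|^2(S_S+S_R)}{1+s|F|^2|\Phi_m|^2}\Big)d\nu .$$
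Replacing $|\Phi_m|^2$ by $S$ changes the integral by at most $s\int|F|^2\big||\Phi_m|^2-S\big|\,d\nu$, which tends to zero. Where $M\le1$ we have $S_S+S_R\le2S/b$, and where $M>1$ we have $S=b$. Using $\log(1+x)\le x$ on both sets,
$$\limsup_nC_n\le\frac2b\big(s\psi'(s)+P\big)+o(1)\qquad(m\to\infty).$$

It remains to show that $\psi/(s\psi'+P)$ is unbounded. Since $S\le1$ and $F$ decays rapidly in continuous time, $\psi(s)=O(s^\theta)$ for every $\theta>0$. Also $\psi(s)\to\infty$. Suppose that $\psi\le A'(s\psi'+P)$ for all $s$. Then
$$\frac d{ds}\log(\psi-A'P)\ge\frac1{A's}$$
for large $s$, so $\psi$ grows at least like $s^{1/A'}$. This is a contradiction. Choosing first $s$ and then $m$ proves the theorem. ∎

## V. Illustrative Examples

### A. Relay with a Guard Band

**Corollary 1.** *Consider the three-node relay channel with a predictable mask at the relay and any mask at the source.*

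*(a) $\Gamma(a_{SR})\le C\le\Gamma(a_B)$.*

*(b) If $H_{SD}\mathbf N_{RR}=H_{SR}\mathbf N_{DR}$ at all frequencies, then $C=\Gamma(a_{SR})$.*

*(c) If the two noises are independent, then $C$ depends on the links and noises only through $a_{SR}$, $a_{SD}$ and $a_{RD}$. In particular, it does not depend on link phases or delays.*

*Proof.* Part (a) follows from Theorem 1 and Lemma 4. Part (b) follows from (a) and the identity
$$a_B=a_{SR}+\frac{|H_{SD}-H_{SR}\mathbf N_{DR}/\mathbf N_{RR}|^2}{\mathbf N_{DD}-|\mathbf N_{DR}|^2/\mathbf N_{RR}} .$$
For (c), normalize the noises on each subcarrier of the $n$-CGN. Rotating $Y_R(k)$, $Y_D(k)$ and $X_R(k)$ then makes all three gains nonnegative without changing $C_n$. Apply Theorem 1. ∎

Part (a) shows that the upper bound of [1, Thm. 4], with the masks imposed, is valid once the relay has a guard band. Part (b) covers every physically degraded channel
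$$y_D=f*y_R+h_{RD}*x_R+v_0,$$
where $f$ is a filter and $v_0$ is independent of $v_R$. On these channels, OFDM with decode-and-forward achieves capacity.

### B. Relay without a Guard Band

The equivalence can also fail with independent white noises. The following is the relay without delay of [8], written as an ISI channel. Take $\mathbb T=\mathbb Z$, unit noises, $M_S=M_R\equiv\infty$ and $P_S=P_R=1$, with
$$y_R(t)=\sqrt2\,x_S(t)+v_R(t),\qquad y_D(t)=\sqrt6\,x_S(t-1)+x_R(t)+v_D(t).$$
The relay rule $x_R(t)=y_R(t-1)/\sqrt3$ gives a signal-to-noise ratio of $8$, so $C\ge\frac12\log9$. By concavity, flat spectra maximize $\Gamma$, and
$$\Gamma(a_B)=\frac12\log\Big(1+\max_{0\le\alpha\le1}\min\big\{8\alpha,\ 7+2\sqrt{6(1-\alpha)}\big\}\Big)<\frac12\log8.8 .$$
By Corollary 1, a guard band at the relay, however narrow, lowers the capacity below $\frac12\log8.8$. Capacity is therefore discontinuous at zero guard width.

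### C. Networks with Equal Bandwidths

Let $\mathcal C^{\rm DM}(P)$ be the capacity region of the discrete-time memoryless network
$$y_i(t)=\sum_j\gamma_{ij}x_j(t)+v_i(t),$$
with independent unit noises, strictly causal nodes and power vector $P$.

**Corollary 2 (sampling theorem).** *Consider a continuous-time network with independent unit white noises, in which link $(i,j)$ has gain $\gamma_{ij}$ and pure delay $t_{ij}\ge0$. Let every input have the band mask $|\omega|\le2\pi W$. Suppose there are real numbers $a_i,b_j$ with $t_{ij}=a_i+b_j$ on every link. Then*
$$\mathcal C=2W\,\mathcal C^{\rm DM}\!\Big(\frac P{2W}\Big).$$

*Proof.* Phase rotations at the inputs and outputs remove the delays on each subcarrier. The usable subcarriers have real dimension $d=2Wn+O(1)$, and on them (3) is a total power constraint. The other subcarriers carry only noise, which shared randomness can replace.

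One use of the $n$-CGN is thus $d$ parallel uses of the memoryless network. Parallel uses can be serialized, and $d$ codes can be run side by side. Hence
$$\mathcal C_n=\frac dn\,\mathcal C^{\rm DM}\Big(\frac{nP}d\Big).$$
Time sharing with silence gives $\theta\,\mathcal C^{\rm DM}(P)\subseteq\mathcal C^{\rm DM}(\theta P)\subseteq\mathcal C^{\rm DM}(P)$ for $0<\theta\le1$. We may therefore pass to the limit in Theorem 1. ∎

The delay condition holds in any network whose delays are all equal. It also holds for arbitrary delays in the three-node relay channel, whose links form a tree on its inputs and outputs. The unit-delay relay model is therefore exact for this band-limited waveform channel, however fast the relay reacts.

### D. Channel with Feedback

Consider one input with a predictable mask, and one output observed by both the receiver and the transmitter. The $n$-CGN is memoryless, so feedback does not increase its capacity. Theorem 1 and the limiting argument of Appendix C give
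$$C=\sup_{S\in\mathcal S}\frac12\int\log\Big(1+\frac{|H|^2S}{\mathbf N}\Big)d\nu .$$
This is the capacity without feedback. For finite-memory channels, any guard band thus removes the feedback gain studied in [6], [7].

## VI. Conclusions

For finite-memory Gaussian networks with nonsingular noise, OFDM achieves the whole capacity region when every transmitter that also listens has a predictable mask. Every other mask admits relay channels on which OFDM loses an arbitrarily large factor. This identifies the spectral condition under which the reduction proposed in [1] holds for all such networks, and it gives the capacity of the physically degraded relay channel with ISI under that condition.

The reduction does not evaluate the capacity of a general memoryless network. Also, for band masks with leakage $\epsilon$, Theorem 2 bounds the relative loss only by $O((\log(1/\epsilon))^{-1/4})$. It does not exclude useful gains from fast analog relaying under practical masks. The true order of this loss remains open.

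## Appendix A: Proof of Lemma 2

(a) The curve $t\mapsto(w_b(t))_b$ in $\ell^2$ has speed at most $\pi/2r$. At time $t$, the $b$-th difference equals
$$\int\big(w_b(t-s)-w_b(t)\big)f(ds)\,x(t-s).$$
Its $\ell^2$ norm over $b$ is at most $\gamma_n(|f|*|x|)(t)$. Young's inequality completes the proof.

(b) The function $w(t)e^{-\mathrm i\omega t}$ is supported in one period. Parseval's identity gives $\sum_k\kappa_k(\omega)=\|w\|^2/L=1$.

Let $w'$ be the derivative of $w$, or its first difference in discrete time. Let $\Delta(\omega)$ be $|\omega|$ or $|1-e^{-\mathrm i\omega}|$, respectively. Then $\|w'\|^2\le\pi^2/2r$, and the same identity gives
$$\sum_k\kappa_k(\omega)\Delta(\omega-\omega_k)^2=\frac{\|w'\|^2}{L}\le\frac{\pi^2}{2rL}.$$
Markov's inequality gives the tail bound.

(c) By (b), $\sum_{\omega_k\notin Z}\kappa_k(\omega)$ is at most one and tends to zero for each $\omega\in Z$. So $\sigma$ contributes at most $\sigma(Z^c)$ in the limit.

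It remains to show that $\sum_k|a_k-b_k|\to0$, where $a_k=\int\kappa_kS\,d\nu$ and $b_k=\langle S\rangle_k/n$. Both maps from $S$ are contractions from $L^1(\nu)$ to $\ell^1$. We may therefore assume that $S\ge0$ is continuous with compact support.

By Plancherel's theorem, $n\kappa_k\nu$ is a probability measure under which $\Delta(\omega-\omega_k)^2$ has mean $\|w'\|^2/L\to0$. Hence $n|a_k-b_k|\to0$ uniformly in $k$. Both sequences sum to $\int S\,d\nu$, so
$$\sum_k|a_k-b_k|=2\sum_k(b_k-a_k)^+ .$$
The last sum has $O(n)$ nonzero terms and therefore tends to zero. ∎

## Appendix B: Proof of Lemma 3

We run $K\to\infty$ independent copies of the assisted code in step, as in [15]. Fix $\theta>0$.

*Simulating one side transmission.* Let $I_0=I(A;A')$, and suppose the sender holds a vector $a$ of $K$ independent inputs. Let $\Lambda_a$ be the density of the conditional law of the $K$ outputs with respect to their unconditional law.

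The nodes share $\lceil e^{K(I_0+2\theta)}\rceil$ independent samples from the unconditional law. The sender accepts each with probability $\min\{1,\Lambda_ae^{-K(I_0+\theta)}\}$, and reports the index of the first accepted sample.

Let $\delta(a)$ be the probability, under the true channel, that $\Lambda_a>e^{K(I_0+\theta)}$. The law of large numbers gives $\mathbb E\,\delta(a)\to0$. Each trial succeeds with probability at least $(1-\delta(a))e^{-K(I_0+\theta)}$, so the probability that all trials fail tends to zero. The accepted sample has density at least $\min\{\Lambda_a,e^{K(I_0+\theta)}\}$. Its law is therefore within $\delta(a)$ of the true conditional law in total variation.

*Sending the index.* For each $j$, fix a bounded, compactly supported $S_j^0\in\mathcal S_j$ of positive power. With all other inputs silent, Gaussian random codes on link $(i,j)$ achieve every rate below
$$\frac1{2n}\sum_k\log\Big(1+\frac{|H_{ij}(\omega_k)|^2\langle S_j^0\rangle_k}{\mathbf N_{ii}(\omega_k)}\Big).$$
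The function $H_{ij}$ is analytic and not identically zero, so this rate has a positive limit. Choose $c_0>0$ below all these limits. For large $n$, the index can be delivered to all observers of output $i$ in time $K(I_0+2\theta)/c_0+o(K)$, with vanishing error probability.

*Combining the steps.* Replace the side transmissions one at a time. Their number does not depend on $K$. The joint law of the resulting run therefore approaches, in total variation, that of $K$ independent assisted runs.

To enforce (3), let $S\in\mathcal S_j$ be a spectrum for which the assisted code satisfies it. Silence input $j$ in the remaining uses of the copies if its next block would raise their accumulated energy on some subcarrier $k$ above $(1+\theta)KB\langle S\rangle_k$. Only finitely many subcarriers are used, so this event has vanishing probability by the law of large numbers.

Append $\lceil\theta KB\rceil$ silent uses. Including the index transmissions, the average subcarrier powers are now dominated by the cell means of a convex combination of $S$, $S_j^0$ and $0$. That combination lies in $\mathcal S_j$.

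*Outer codes.* Encode message $l$ across the copies with an independent random codebook whose symbols are uniform on $\mathcal W_l$. The copies then carry independent uniform messages, as assumed above. Each intended receiver sees, up to vanishing total variation, a memoryless channel. By Fano's inequality its mutual information is at least $(1-P_e)\log|\mathcal W_l|-\log2$. Joint typicality decoding achieves any smaller rate per copy.

The total time is $K(nB+I/c_0+O(\theta))+o(K)$. Let $K\to\infty$ and then $\theta\to0$. ∎

## Appendix C: Proof of Lemma 4

The $n$-CGN is a memoryless relay channel, so the decode-and-forward and cut-set bounds of [5] apply. The noises on distinct conjugate pairs of subcarriers are independent. Each cut-set term is therefore at most the sum of its subcarrier terms (cf. [1], [21]).

Gaussian entropy maximization bounds these terms by the integrands defining $\Gamma(a_B)$, where $1-\alpha$ is the squared modulus of the normalized input correlation. Gaussian inputs that are independent across subcarriers achieve the corresponding decode-and-forward terms. Thus
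$$\Gamma^{(n)}(a_{SR})\le C_n\le\Gamma^{(n)}(a_B).$$
Here $\Gamma^{(n)}$ is defined like $\Gamma$, with every function constant on cells. The gains take their values at $\omega_k$, and the powers obey (3).

On sets of bounded power, $\Gamma_1$ and $\Gamma_2$ are uniformly continuous in the gains, in the supremum norm, and in $(\alpha S_S,(1-\alpha)S_S,S_R)$, in $L^1$. This follows from the Lipschitz property of $\log(1+x)$, the inequality $\|\sqrt f-\sqrt g\|_2^2\le\|f-g\|_1$, and Cauchy–Schwarz. The gains are bounded and uniformly continuous, and cell means of an integrable function converge to it in $L^1$. Hence $\liminf\Gamma^{(n)}(a)\ge\Gamma(a)$.

For the reverse inequality, let $\bar S_j$ be any step spectrum allowed by (3), and replace it by $\min\{\bar S_j,M_j\}\in\mathcal S_j$. There are three regions to consider.

- On $E_j$, nothing changes.
- On cells that miss $E_j$, the $L^1$ change is at most the distance between $M_j1_{E_j^c}$ and its cell means. This tends to zero.
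- The remaining set $D_n$ has measure tending to zero, because $E_j$ is compact. By $\log(1+x)\le\sqrt x$ and Cauchy–Schwarz, it contributes at most $c\sqrt{\nu(D_n)}$ to either integral.

These estimates are uniform over the allowed spectra, so $\limsup\Gamma^{(n)}(a)\le\Gamma(a)$. ∎
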